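# The Thresholds of Silence: Sharp Transitions to Consensus on Random Regular Networks of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the transition to consensus in the two Spiral of Silence models of Aranda, Díaz, Gaona and Valencia. The network is a random $d$-regular graph with equal weights, where $d$ is large and fixed and the number $n$ of agents tends to infinity. Initially everyone speaks, and opinions are independent and uniform on $[0,1]$. The agents share a tolerance radius $\tau$ and a majority threshold $\mathcal M\in(0,1)$.

For each $\varepsilon>0$ and all large $d$, the following holds with high probability. The *memoryless* model reaches consensus if $\tau\ge(1+\varepsilon)/(2d)$. It does not if $\varepsilon/d\le\tau\le(1-\varepsilon)/(2d)$, because a positive fraction of the agents silence all their contacts forever. The *memory-based* model reaches consensus if $\tau\ge\mathcal M/2+\varepsilon$. It does not if $\tau\le\mathcal M/2-\varepsilon$, and then almost everyone stays silent while nearly agreeing in private. Remembering one opinion per contact thus raises the critical tolerance from about $1/(2d)$ to a constant.

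## 1 Introduction

Opinions in a social network are shaped by what people say, and people do not say everything they think. A basic question is whether a large society can still agree when its members hold back views that seem unpopular.

Without self-censorship the answer is classical. In the DeGroot framework [6], agents repeatedly average the opinions of their contacts. They reach *consensus* on every strongly connected aperiodic network. If no agent is too influential, the consensus also aggregates their independent initial opinions accurately [9].

The *Spiral of Silence* theory [16] holds that people who feel outnumbered stop speaking. Aranda, Díaz, Gaona and Valencia [1] built this into the DeGroot framework: an agent speaks only if a fraction $\mathcal M$ of the opinions it sees lie within distance $\tau$ of its own. They proposed two versions.

*Memoryless framework* $\mathrm{SOM}^-$. Silent agents are ignored. It is proved in [1] that cliques with at least three agents reach consensus, and that a silent bridge can prevent consensus on other graphs. In simulations with up to two million agents, consensus always appeared above some density. That density grew slightly with the population.

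*Memory-based framework* $\mathrm{SOM}^+$. A silent agent is represented by the last opinion it expressed. Consensus can then fail on a clique, and it never occurred in the larger simulations.

These findings leave the behavior of large networks open. Does a fixed density suffice in $\mathrm{SOM}^-$ for arbitrarily large populations, and if so, which? Can silence block consensus in a typical network, which has no bridges? Does memory always destroy consensus at scale?

*Contributions.* We answer these questions for random $d$-regular networks of large fixed degree, with equal weights, common parameters and independent uniform initial opinions.

1. We prove that $\mathrm{SOM}^-$ reaches consensus when $\tau\ge(1+\varepsilon)/(2d)$. Silence ends within $O(\log n)$ rounds, and the consensus value tends to the population mean.
2. We prove that the constant is sharp. For $\varepsilon/d\le\tau\le(1-\varepsilon)/(2d)$, linearly many extremists keep all their contacts silent forever. The density beyond which consensus always emerges is therefore $(1+o(1))/(2\tau)$ as $\tau\to0$, for every $\mathcal M\in(0,1)$.
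3. We prove that the transition in $\mathrm{SOM}^+$ occurs within $\varepsilon$ of $\tau=\mathcal M/2$. Below it, an approximate form of the *hidden consensus* of [1] is the typical outcome.
4. As a tool, we show that $\mathrm{SOM}^-$ with equal weights and $\tau>0$ converges on every regular graph from every initial state. The average number of times an agent starts or stops speaking is bounded independently of $n$.

Section 2 fixes the models and Section 3 states the results. Section 4 relates them to the experiments of [1], and Section 5 discusses other work. Complete proofs are in the Appendix.

## 2 Opinion Models

### 2.1 The Influence Graph

Let $G$ be a simple undirected $d$-regular graph on $V=\{1,\dots,n\}$, and let $N_i$ be the set of neighbors of $i$. Each agent gives weight $w=1/(d+1)$ to itself and to each neighbor. If $A$ is the adjacency matrix, the DeGroot matrix is $P=w(I+A)$. We put $A_0=A-\frac dn\mathbf 1\mathbf 1^{\top}$. Norms are Euclidean.

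**Definition 1 (Good Graphs).** The graph $G$ is *good* if:

- (G1) $\|A_0\|\le2\sqrt d$;
- (G2) every set of $s\le d^{-200}n$ agents spans at most $1.01s$ edges;
- (G3) for at least $n/2$ agents, the ball of radius $20$ induces a tree.

By (G1), $P$ has norm at most $3/\sqrt d$ on vectors with sum zero. We write *whp* for "with probability tending to $1$ as $n\to\infty$".

**Lemma 1.** *For large fixed $d$, a uniformly random $d$-regular graph is good whp.*

Given $C\subseteq V$, let $L_r$ and $L_{\ge r}$ be the sets of agents at distance exactly $r$ and at least $r$ from $C$.

**Lemma 2 (Hulls).** *Let $G$ be good, with $d$ and $n$ large, and let $|Q|\le d^{-202}n$. For $h\ge2$, at most $5|Q|/h$ agents have $h$ or more neighbors in $Q$. Moreover, there is a set $C\supseteq Q$, called a* hull *of $Q$, such that:*

1. *each connected component $K$ of $C$ has $|K|\le30|K\cap Q|$;*
2. *for $1\le r\le10$, each agent of $L_r$ has one neighbor in $L_{r-1}$ (its* parent*) and $d-1$ neighbors in $L_{r+1}$ (its* children*);*
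3. *if $K\cap Q=\{v\}$ and the ball of radius $20$ around $v$ is a tree, then $K=\{v\}$.*

### 2.2 Spiral of Silence Models

Agent $i$ has an opinion $B_i^t\in[0,1]$ at time $t$. It *speaks* if $S_i^t=1$ and is *silent* if $S_i^t=0$. It *hears* the opinions of its speaking neighbors, whose set is $N_i^t$. Fix $\tau\in(0,1]$ and $\mathcal M\in(0,1)$.

**Definition 2 ($\mathrm{SOM}^-$ [1]).**
$$B_i^{t+1}=B_i^t+w\sum_{j\in N_i^t}(B_j^t-B_i^t),$$
$$S_i^{t+1}=1\iff|\{j\in N_i^t:|B_i^t-B_j^t|\le\tau\}|\ge\mathcal M|N_i^t|.$$

In particular, an agent that hears no opinion farther than $\tau$ from its own speaks in the next round. This includes an agent that hears nobody.

**Definition 3 ($\mathrm{SOM}^+$ [1]).** All agents speak at time $0$. The *public opinion* $p_j^t$ is the opinion of $j$ at the last time $s\le t$ at which it spoke, and
$$B_i^{t+1}=B_i^t+w\sum_{j\in N_i}(p_j^t-B_i^t),$$
$$S_i^{t+1}=1\iff|\{j\in N_i:|B_i^t-p_j^t|\le\tau\}|\ge\mathcal Md.$$

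## 3 Results on Consensus

The agents reach *consensus* if all opinions converge to one value. Otherwise there is *dissensus*. We write $y_i^t=B_i^t-\frac12$.

### 3.1 $\mathrm{SOM}^-$ Properties

This subsection applies to every $d$-regular graph and every initial state. Speakers influence one another symmetrically, so an update preserves the sum of their opinions. A silent agent, however, is moved without moving anyone, and may later pass on what it absorbed. We need to bound how often this happens. Put $\kappa=\tau w^2$.

**Lemma 3 (Silence Gap).** *Let $i$ be silent at time $t+1$. If $y_i^t$ and all values $y_j$ heard by $i$ at times $t$ and $t+1$ are at most $m$, then $y_i^{t+1},y_i^{t+2}\le m-\kappa$. The symmetric statement holds for lower bounds.*

A *switch* during a time interval $J$ is a pair $(i,t)$ with $t,t+1\in J$ and $S_i^t\ne S_i^{t+1}$. A set $X\subseteq V$ is *sheltered* during $J$ if, at all times in $J$, every speaker outside $X$ with a neighbor in $X$ has $|y|\le\tau/4$.

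**Lemma 4 (Linear Bound).** *Let $\ell=\lceil(d+1)\ln(2/\kappa)\rceil+2$ and $\Gamma=(4\ell+5)e^{8\ell/\kappa}$. A set $X$ that is sheltered during $J$ has at most $\Gamma|X|$ switches during $J$.*

The set $V$ is always sheltered. After the last switch, the update is a fixed stochastic matrix with positive diagonal, and the powers of such a matrix converge. This gives our first theorem.

**Theorem 1 (Silence Settles).** *In $\mathrm{SOM}^-$ on any $d$-regular graph with equal weights and $\tau>0$, there are at most $\Gamma n$ switches in total, and every opinion converges.*

For small sets we need a much better constant.

**Lemma 5 (Small Sets).** *Let $X$ be sheltered during $J$, with $|X|\le m$. Suppose that $K\subseteq X$ has at most $k$ agents, and that every agent of $X\setminus K$ hears an agent outside $X$ at each time in $J$. Then $X$ has at most $(2m/\kappa)^{c(k+1)}$ switches during $J$, where $c$ is an absolute constant.*

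### 3.2 Consensus in $\mathrm{SOM}^-$ Models

**Standing assumptions.** From now on we fix $\varepsilon\in(0,\frac14)$, $\mathcal M\in(0,1)$, a degree $d\ge d_0(\varepsilon,\mathcal M)$ and $\tau\in(0,1]$. The graph is good and $n\to\infty$. All agents speak at time $0$, and their opinions are independent and uniform on $[0,1]$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\varepsilon$ and $\mathcal M$. By Lemma 1, the results apply to random $d$-regular graphs.

**Theorem 2 (Consensus in $\mathrm{SOM}^-$).** *Under the standing assumptions, let $\tau\ge(1+\varepsilon)/(2d)$. Then whp the agents reach consensus, and all of them speak at every time after $O(\log n)$ rounds. The consensus value tends to $\frac12$ in probability.*

The threshold has a simple source. Most opinions quickly gather near $\frac12$. An extremist at $1$ then displaces each of its neighbors by about $1/(2d)$. If this is less than $\tau$, those neighbors keep speaking, and they pull the extremist in.

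The first rounds need separate treatment, since for small $\tau$ almost the whole network alternates between speech and silence. We isolate the places where these rounds are irregular. Put $z^k=P^ky^0$.

**Definition 4 (Seeds).** Agent $i$ is a *seed* if either of the following holds:

- (S1) $|z_i^k|>d^{-k/2+1/10}$ for some $k\in\{1,2,3\}$;
- (S2) for some $k\in\{0,1\}$, at least $\mathcal Md/2$ neighbors $j$ satisfy $|z_j^k-z_i^k|\le d^{-k/2-1/4}$.

The next subsection also uses the following event. Let $b=d^{-0.95}$, and let the ball of radius $20$ around $v$ be a tree. Then $\mathcal E_v$ is the event that $B_i^0\ge1-\tau$ for all $i$ within distance $1$ of $v$, and $B_i^0\ge b$ for all $i$ at distance exactly $3$.

**Lemma 6 (Seeds Are Rare).** *If $|Q|\le d^{-202}n$, the probability that all agents of $Q$ are seeds is at most $\exp(-|Q|d^{1/6})$. If $v\notin Q$, the same bound holds conditionally on $\mathcal E_v$.*

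### 3.3 Dissensus in $\mathrm{SOM}^-$ Models

Call $v$ a *hermit* if at every time $t\ge1$ it speaks, its opinion is at least $1-\tau$, and all its neighbors are silent.

**Theorem 3 (Dissensus in $\mathrm{SOM}^-$).** *Under the standing assumptions, let $\varepsilon/d\le\tau\le(1-\varepsilon)/(2d)$. Then whp there are at least $e^{-d^3}n$ hermits, while all but $d^{-202}n$ agents speak and stay within $2d^{-1.3}$ of $\frac12$ at all times $t\ge7$. In particular, there is dissensus.*

Creating a hermit is a local matter, but keeping it forever is not. Rare structures elsewhere could feed opinions into the crowd for a very long time. A small drift of the crowd would then release the hermit's neighbors.

The proof rules this out in three parts. (*a*) We enclose in a hull all seeds, together with all agents that are ever disturbed from far away. (*b*) Lemmas 4 and 5 bound the number of switches in and next to the hull, over all time, by $d^{-2}n$. (*c*) Only switches change the sum of the speakers' opinions, so the crowd stays near $\frac12$.

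### 3.4 Consensus and Dissensus in $\mathrm{SOM}^+$ Models

**Theorem 4 (Threshold in $\mathrm{SOM}^+$).** *Under the standing assumptions, the following hold whp.*

1. *If $\tau\ge\mathcal M/2+\varepsilon$, the agents reach consensus, and all of them speak at every time after $O(\log n)$ rounds.*
2. *If $\tau\le\mathcal M/2-\varepsilon$, there is dissensus. All but $e^{-\sqrt d/3}n$ agents never speak after time $0$ and have opinions converging to limits within $d^{-1/4}$ of $\frac12$.*

## 4 Revisiting the Experiments

### 4.1 Scaling to Large Networks

Let $d^*(\tau)$ be the least integer such that, for every $d\ge d^*(\tau)$, $\mathrm{SOM}^-$ reaches consensus whp on the random $d$-regular graph from the initial state of Section 3.2.

**Corollary 1 (Critical Density).** *For each $\mathcal M\in(0,1)$, the number $d^*(\tau)$ is finite for all $\tau\in(0,1]$, and $2\tau\,d^*(\tau)\to1$ as $\tau\to0$.*

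Indeed, Theorem 2 applies to every $d\ge\max\{d_0,(1+\varepsilon)/(2\tau)\}$. For small $\tau$, Theorem 3 applies to $d=\lfloor(1-\varepsilon)/(2\tau)\rfloor$.

In our setting, then, the required density does not keep growing with the population. The obstruction just below it is an agent isolated by the silence that it causes.

### 4.2 Hidden Consensus

Aranda et al. exhibit four agents who agree privately while their public opinions stay apart. Theorem 4(2) shows that an approximate version is typical. Almost all public opinions keep their initial values, spread over $[0,1]$, while almost all private opinions end near $\frac12$.

The simulations in [1] use $\tau=0.1$ and $\mathcal M=0.5$. For large $d$, this tolerance lies between our two thresholds, which agrees with the opposite outcomes reported for the two models. The comparison is qualitative. Those runs use preferential attachment graphs of small density, to which our theorems do not apply.

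## 5 Conclusions and Related Work

On random regular networks of large degree, with equal weights and uniform initial opinions, the transition to consensus lies near $\tau=1/(2d)$ without memory and near $\tau=\mathcal M/2$ with it. Adding contacts compensates for any fixed intolerance in the first model, but not in the second.

*Future Work.* We have not optimized $d_0$, and our proofs need it to be very large. We also leave open the range $\tau<\varepsilon/d$ in $\mathrm{SOM}^-$, unequal weights, and preferential attachment graphs.

*Related Work.* The models, the clique theorem and the examples of perpetual silence come from [1]. We know of no earlier proof of a threshold for either model on sparse random networks. Gaisbauer et al. [8] study the decision to speak when opinions are fixed. Charalambous [3] proves an exact threshold for two point-like camps that meet in random groups. There, agents speak with probability bounded away from zero, and the threshold comes from bounded confidence. Ours come from silence alone.

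General results on time-varying averaging assume balanced influence [10] or persistent cumulative influence [17]. Silence violates the first assumption, and whether influence persists is precisely the question here. Lemmas 4 and 5 are in the spirit of Chazelle's bounds on the total activity of bidirectional systems [4].

For bounded-confidence dynamics, the Deffuant model on $\mathbb Z$ has critical value $\frac12$ [11], and lower bounds on the probability of consensus are known on finite graphs [12]. Our use of expansion to shrink a set of dissenters follows the analysis of majority dynamics by Mossel, Neeman and Tamuz [15]. The hull adapts a closure argument from random graph coloring [14].

## A Appendix

We use Hoeffding's inequality and three standard facts.

- *Local concentration.* Attach to each agent a uniformly bounded function of the initial opinions within a bounded distance of it. By Chebyshev's inequality, the sum of these functions is whp within $o(n)$ of its mean.
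- A given agent lies in at most $(ed)^k$ connected sets of size $k$ [2].
- A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$ [13]. This applies to sums of independent uniform variables.

### A.1 Good Graphs

**Proof of Lemma 1.** Friedman's theorem [7] gives $\|A_0\|\le2\sqrt{d-1}+o(1)$ whp, and hence (G1).

For the other two properties we may use the configuration model, which is simple with probability bounded away from zero [18]. It has a bounded expected number of cycles of each fixed length, which gives (G3).

Any $k\le dn/4$ given pairs are all adjacent with probability at most $(2d/n)^k$. So the expected number of $s$-sets violating (G2) is at most
$$(en/s)^s(esd/n)^{1.01s}=\big(e^{2.01}d^{1.01}(s/n)^{0.01}\big)^s.$$
This is at most $2^{-s}$ for $s\le d^{-200}n$, and it tends to zero for each fixed $s$. Hence the sum over $s$ tends to zero. ∎

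**Proof of Lemma 2.** Among the agents with at least $h$ neighbors in $Q$, let $r_1$ lie outside $Q$ and $r_2$ inside. By (G2), $hr_1\le1.01(|Q|+r_1)$ and $hr_2\le2.02|Q|$. Thus $r_1+r_2\le5|Q|/h$.

To build $C$, start from $Q$. While some set of $j\le20$ outside agents would bring at least $j+1$ new edges, add a minimal such set. It is connected by minimality, and it is adjacent to the current set by (G2).

Suppose a current component contains $q$ agents of $Q$ and was built by $s$ additions, with $a\le20s$ added agents in total. Then (G2) gives $a+s\le1.01(q+a)$. So $s\le1.27q$ and $q+a\le30q$. In particular, the whole set remains small enough for (G2) to apply after the next addition. This proves (1).

For (2), choose for each agent outside $C$ a neighbor closer to $C$, and call it the parent. Suppose an agent of $L_r$, $r\le10$, has a second neighbor in $L_{r-1}$ or a neighbor in $L_r$. Take these two agents and their ancestors, omitting those in $C$. They form a set of $j\le20$ agents bringing $j$ parent edges and one more edge. The process would not have stopped.

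For (3), the first addition to $\{v\}$ would create a connected graph on at most $21$ agents that contains $v$ and a cycle. ∎

### A.2 Counting Switches

**Proof of Lemma 3.** At time $t$, agent $i$ hears a value farther than $\tau$ from its own. The smaller of these two values is at most $m-\tau$, and it has weight at least $w$ in the update. So $y_i^{t+1}\le m-w\tau$. This value has weight at least $w$ in the next update, so $y_i^{t+2}\le m-w^2\tau$. ∎

The next two proofs share an inequality. Let $f\ge0$ be convex, $C^1$, piecewise $C^2$, and zero on $[-\tau/4,\tau/4]$. Let $X$ be sheltered at time $t$, and let $X_t$ be its set of speakers. Then
$$\sum_{i\in X_t}f(y_i^{t+1})\le\sum_{i\in X_t}\big(f(y_i^t)-\delta(i,t)\big).\tag{1}$$
Here $\delta(i,t)\ge0$. Moreover, $\delta(i,t)\ge w\gamma a^2/4$ whenever $f''\ge\gamma$ on an interval of length $a$ lying between $y_i^t$ and a value heard by $i$.

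To see this, note that the update of $i$ gives weight at least $w$ to both $y_i$ and a heard value $y_j$. Move weight $w$ from each to their midpoint before applying Jensen's inequality. This saves
$$w\big(f(y_i)+f(y_j)-2f(\tfrac{y_i+y_j}2)\big)\ge w\gamma a^2/4.$$
Now sum over $X_t$. The update matrix of the speakers is symmetric and stochastic, and $f$ vanishes at the speakers adjacent to $X$ from outside.

We write $H_t=\sum_{i\in X_t}f(y_i^t)$. In both proofs we may assume that $J=[t_0,t_1]$ is finite.

**Proof of Lemma 4.** Put $\beta=8\ell/\kappa$, $\eta=\kappa/(4\ell)$ and $u(y)=(|y|-\tau/4)_+$. Take $f=e^{\beta u}-1-\beta u$.

Say that $i$ *resumes* at $t$ if it is silent at $t-1$ and speaks at $t$. By (1), $H$ increases only through resumptions, each of which *costs* $f(y_i^t)$. Call $(j,s)$ a *clash* if $j\in X_s$ hears an opinion at distance at least $\eta$ from its own.

*Claim.* Suppose $i\in X$ resumes at $t\in[t_0+\ell,t_1)$ and $|y_i^t|>\tau/4$. Then there is a clash $(j,s)$ with $j\in N_i\cup\{i\}$, $s\in[t-\ell,t]$ and $|y_j^s|\ge|y_i^t|+\kappa/4$.

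By symmetry, assume $y_i^t>0$. Let $t'\le t-2$ be the last time in $[t-\ell,t-1]$ at which $i$ spoke, or $t-\ell$ if there is none. Let $m$ be the largest value spoken in $N_i\cup\{i\}$ during $[t',t-1]$. It exists because $i$ hears someone at time $t-2$.

If $i$ spoke at $t'$, then $y_i^{t-2}\le m$. Otherwise $i$ hears someone at each time in $[t-\ell,t-3]$, because it is silent one round later. Each such round multiplies $(y_i-m)_+$ by at most $1-w$. In both cases,
$$y_i^{t-2}\le m+(1-w)^{\ell-2}\le m+\kappa/2.$$
Lemma 3 now gives $m\ge y_i^t+\kappa/2$.

Let $j$ speak the value $m$ at time $s_0\in[t',t-1]$. Since $X$ is sheltered, $j\in X$. Until $j$ has a clash, it keeps speaking and moves by less than $\eta$ per round. So, up to its first clash or time $t$, its value is at least $m-\ell\eta\ge y_i^t+\kappa/4$. If it has no clash in $[s_0,t-1]$, it speaks at $t-1$, so $j\ne i$. It then hears $i$ at time $t$, which is a clash. This proves the claim.

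For this clash, $\beta\eta=2$ and $\eta\le\kappa/8$ give
$$\delta(j,s)\ge we^{\beta(u(y_j^s)-\eta)}\ge we^{\ell}f(y_i^t).$$
Each clash serves at most $(d+1)(\ell+1)$ resumptions, and $(d+1)^2(\ell+1)e^{-\ell}\le\frac12$. So the resumptions covered by the claim cost at most $\Delta/2$, where $\Delta$ is the sum of all $\delta(j,s)$ with $s\in[t_0,t_1)$.

At most $\ell|X|$ other resumptions have positive cost, and each costs at most $e^\beta$. Also $H_{t_0}\le|X|e^\beta$. Summing (1) gives $\Delta\le2(\ell+1)e^\beta|X|$.

Finally, a speaker that falls silent hears an opinion farther than $\tau$ from its own. Between the two lies an interval of length $\tau/4$ on which $f''\ge\beta^2$. This event contributes at least $w\beta^2\tau^2/64\ge1$ to $\Delta$. Hence there are at most $2\Delta+|X|\le\Gamma|X|$ switches. ∎

**Proof of Lemma 5.** Fix $m$. Let $a_k$ be the supremum of the number of switches under the hypotheses, with $a_{-1}=0$.

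Let $U_t$ be the maximum of $\tau/4$ and of $|y_i^t|$ over the agents $i\in X$ that speak at some time in $[t,t_1]$. This sequence is non-increasing. Once $U_t\le\tau/2$, no agent of $X$ falls silent, so at most $m$ switches remain.

Cut the earlier part of $J$ into at most $1/\kappa+1$ intervals, on each of which $U_t>U_s-\kappa/2$, where $s$ is the first time of the interval. Fix one such interval $I$ and put $\theta=U_s-\kappa\ge\tau/4$. Lemma 3 gives:

$(*)$ If $i\in X$ is silent at $t\in I\setminus\{s\}$ and speaks later in $J$, then $|y_i^t|,|y_i^{t+1}|\le\theta$.

Use (1) with $f(y)=(|y|-\theta)_+^2$. Then $H_t\le m\kappa^2$ on $I$, and resumptions in $I$ after time $s+1$ cost nothing. Call $t\in I$ *rough* if a speaker of $X$ with $|y|\ge\theta+\kappa/4$ hears an opinion at distance at least $\eta=\kappa/(4m)$. Such a time contributes $\delta\ge w\eta^2/2$. Apart from the endpoints of $I$, there are thus at most $32m^3/w$ rough times.

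Consider a run of consecutive non-rough times in $I\setminus\{s\}$, starting at $t$. An agent attaining $U_t$ has $|y|>\theta+\kappa/2$, so it speaks at $t$ by $(*)$. Assume its value is positive, and let $Y$ be its connected component among the speakers.

Along a path in $Y$ from this agent with at most $m$ edges, the values stay above $\theta+\kappa/2-m\eta=\theta+\kappa/4$. Such a path cannot leave the sheltered set $X$. Hence $Y\subseteq X$, and all values in $Y$ exceed $\theta+\kappa/4$. No agent of $Y$ hears anyone outside $Y$, so $Y\subseteq K$.

If $t+1$ belongs to the run, the agents of $Y$ still speak and still exceed $\theta+\kappa/4$. Any other neighbor of $Y$ speaking at $t+1$ would have $|y|\le\theta$, by $(*)$ or by shelter. That would make $t+1$ rough. By induction, $Y$ speaks and its other neighbors are silent throughout the run.

Removing $Y$ and its neighbors from $X$ therefore leaves a set that satisfies the hypotheses with $k-1$ during the run. So the run contains at most $a_{k-1}$ switches. Altogether,
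$$a_k\le2m+(1/\kappa+1)(32m^3/w+3)(a_{k-1}+2m).$$
Since $1/w\le1/\kappa$, the lemma follows. ∎

### A.3 Seeds

**Proof of Lemma 6.** Counting signs in (S1), there are eight ways to be a seed. If all of $Q$ are seeds, then some $Q'\subseteq Q$ of size $q\ge|Q|/8$ consists of seeds of one kind. There are at most $8\cdot2^{|Q|}$ choices, so it suffices to bound each probability by $\exp(-\Omega(qd^{1/5}))$. Note that the initial opinions remain independent given $\mathcal E_v$.

*Kind (S1).* We first check that $|\mathbb Ez_i^k|\le\frac12d^{-k/2+1/10}$. Without conditioning, the mean is zero. Given $\mathcal E_v$, the mean of $y^0$ is at most $\frac12$ in absolute value within distance $1$ of $v$. It equals $b/2$ at distance $3$ and vanishes elsewhere.

In the tree around $v$, a step of the walk with matrix $P$ fails to move away from $v$ with probability at most $2w$. So for $i\ne v$, the mean of $z_i^k$ is $O(1/d+b)$ when $k\le2$. When $k=3$, ending within distance $1$ takes two such failures, and ending at distance $3$ takes one. The mean is then $O(d^{-2}+b/d)$. These bounds suffice.

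Next, $\sum_{i\in Q'}z_i^k=\langle P^k\mathbf 1_{Q'},y^0\rangle$, and
$$\|P^k\mathbf 1_{Q'}\|^2\le q\big((9/d)^k+q/n\big)=O(qd^{-k}).$$
Hoeffding's inequality gives the required bound.

*Kind (S2).* Take a hull of $Q'$. It spans at most $31q$ edges, so at least $q/2$ agents of $Q'$ have at most $124$ neighbors in it. Each such agent $i$ needs at least $\mathcal Md/3$ neighbors in $L_1$ that satisfy the inequality in (S2). Under $\mathcal E_v$, this remains true after discarding the at most one neighbor of $i$ within distance $1$ of $v$.

Condition on all initial opinions outside $L_{k+1}$. This fixes $z_i^k$ for $i\in Q'$, and the variables $z_j^k$ with $j\in L_1$ become independent. For $k=0$, each retained variable has density at most $2$. For $k=1$, it is a constant plus $w$ times a sum of independent uniforms, at least $d-2$ of which have range of length at least $\frac12$. Its density is then $O(\sqrt d)$.

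In both cases, $j$ satisfies the inequality with probability $O(d^{-1/4})$. So $i$ has enough such neighbors with probability at most $2^d\,O(d^{-1/4})^{\mathcal Md/3}\le e^{-d}$. Different agents $i$ have disjoint sets of neighbors in $L_1$, so the joint probability is at most $e^{-dq/2}$. ∎

By local concentration, whp there are at most $2e^{-d^{1/6}}n$ seeds.

### A.4 Proof of Theorem 2

**The first rounds.** Let $k=1$ if $\tau\ge d^{-1/4}$, let $k=2$ if $d^{-3/4}\le\tau<d^{-1/4}$, and let $k=3$ otherwise. Then $d^{-k/2+1/10}\le\tau/2$, and $\tau\le d^{-r/2-1/4}$ for $0\le r\le k-2$.

Induction on $t$ shows that an agent at distance greater than $t$ from all seeds behaves as follows at time $t$.

- If $t=2r$ with $r<k$, it speaks and has value $z^r$.
- If $t=2r+1$ with $r<k$, it has value $z^{r+1}$. If also $r\le k-2$, it is silent, because (S2) fails.
- If $t\ge2k$, it speaks, has $|y^t|\le d^{-k/2+1/10}$, and satisfies $y^t=P^{t-2k}y^{2k}$.

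For the last item, all nearby opinions at time $2k-1$ are within $\tau$ of one another. So it does not matter who speaks at that time.

Whp at most $d^{-400}n$ agents are within distance $503$ of a seed. Let $c_{500}$ be the mean of $B^{2k}$. Then
$$|c_{500}-\tfrac12|\le2d^{-0.4},\qquad\|B^{500}-c_{500}\mathbf 1\|^2\le(9/d)^{494}n+d^{-400}n.\tag{2}$$

**A linear recursion.** For $t\ge500$, define
$$x^t=B^t-c_t\mathbf 1,\qquad c_{t+1}=c_t+\frac{wd}{n}\sum_jS_j^tx_j^t,\qquad E_t=\|x^t\|^2.$$
Then $c_t\in[0,1]$ and $|c_{t+1}-c_t|\le\sqrt{E_t/n}$. The update becomes
$$x_i^{t+1}=(1-w|N_i^t|)x_i^t+w\big(A_0\operatorname{diag}(S^t)x^t\big)_i.$$

Let $D_t$ be the set of agents with at least $\sqrt d$ silent neighbors. Let $g^t$ be the first term on the right, restricted to $D_t$. Outside $D_t$ we have $1-w|N_i^t|\le2/\sqrt d$. By (G1), the remaining terms define a matrix $T_t$ with
$$x^{t+1}=g^t+T_tx^t,\qquad\|T_t\|\le4/\sqrt d,\qquad E_{t+1}\le2|D_t|+32E_t/d.\tag{3}$$
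Put $\Phi_t=|D_t|+d^{-1/4}E_t$ and $\Psi_t=\max\{\Phi_t,\Phi_{t+1},\Phi_{t+2}\}$. By the first rounds, (2) and (3), we have $\Psi_{500}\le d^{-300}n$.

**Contraction.** We claim that if $\Psi_t\le d^{-300}n$ and $|c_t-\frac12|\le\varepsilon/8$, then $\Phi_{t+3}\le d^{-1/5}\Psi_t$.

Let $\alpha=\varepsilon/(8d)$. Consider the agents $i$ for which at least one of the following holds:

- (a) $i\in D_t\cup D_{t+1}\cup D_{t+2}$;
- (b) $i$ has at least two neighbors in $D_t$;
- (c) $|(T_{t+1}T_tx^t)_i|>\alpha$;
- (d) at least $(1-\mathcal M)d/2$ neighbors $j$ have $|x_j^{t+2}|>\alpha$.

By Lemma 2, (b) holds for $O(|D_t|)$ agents. By (3), (c) holds for at most $(16/d)^2E_t/\alpha^2=O(E_t)$ agents. Also by (3), at most $|D_{t+1}|+O(dE_{t+1})$ agents $j$ have $|x_j^{t+2}|>\alpha$. By Lemma 2, (d) therefore holds for $O(|D_{t+1}|+E_{t+1})$ agents. The total is $O(d^{1/4}\Psi_t)$.

Let $i$ be any other agent. We have $x^{t+2}=g^{t+1}+T_{t+1}g^t+T_{t+1}T_tx^t$. The vectors $g^t$ and $g^{t+1}$ vanish at $i$, and $g^t$ is nonzero on at most one neighbor of $i$. Hence
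$$|x_i^{t+2}|\le w\Big(\frac12+\frac\varepsilon8\Big)+\frac{|D_t|}n+\alpha\le\frac1{2d}+3\alpha\le\tau-\alpha.$$
This is where the constant $\frac12$ in the threshold enters. Agent $i$ hears at least $d-\sqrt d-(1-\mathcal M)d/2\ge\mathcal Md$ opinions within $\tau$ of its own, so it speaks at time $t+3$.

Thus $O(d^{1/4}\Psi_t)$ agents are silent at time $t+3$. Lemma 2 with $h=\sqrt d$ gives $|D_{t+3}|=O(d^{-1/4}\Psi_t)$. By (3), the same bound holds for $d^{-1/4}E_{t+3}$. This proves the claim.

**Conclusion.** By induction, $\Psi_t$ shrinks by a factor $d^{-1/5}$ every three rounds. The hypothesis on $c_t$ is preserved, because the sum of the increments $\sqrt{E_t/n}$ stays below $d^{-100}$. So $c_t$ converges and $E_t\to0$, which is consensus. After $O(\log n)$ rounds we have $E_t\le\tau^2/4$, and everyone speaks from then on.

For fixed $t$, the mean of $B^t$ has expectation $\frac12$, by the symmetry $B\mapsto\mathbf 1-B$. It tends to $\frac12$ in probability, by local concentration. Whp its distance from the consensus value is at most $2\sum_{s\ge t}\sqrt{E_s/n}$, which tends to zero as $t\to\infty$, uniformly in $n$. ∎

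### A.5 Proof of Theorem 3

Here $1/\kappa=O(d^3)$ and $\ell=O(d\log d)$, so $\Gamma\le e^{d^5}$. Put $R=d^6$ and $\rho=d^{-1.3}$.

**Step 1: Few agents are ever disturbed from far away.** Let $W_t$ be the largest set of speakers at time $t$ in which every member has at least $d/2$ neighbors. Let $\mu_t$ be the mean of $y^t$ on $W_t$, or zero if $W_t$ is empty. Put $g^t=(y^t-\mu_t)\mathbf 1_{W_t}$, a vector with sum zero.

Let $\mathcal L$ be the Laplacian of the graph induced by the speakers at time $t$, and let $y$ be their vector of values. Keeping only the edges inside $W_t$ and using (G1), we get
$$\langle y,\mathcal Ly\rangle\ge(d/2-2\sqrt d)\|g^t\|^2\ge\tfrac d4\|g^t\|^2.$$
The speakers are updated by $I-w\mathcal L$, and the eigenvalues of $w\mathcal L$ lie in $[0,2-2w]$. So the update lowers $\|y\|^2$ by at least $2w^2\langle y,\mathcal Ly\rangle\ge\|g^t\|^2/(3d)$.

This sum of squares starts at no more than $n/4$, and each switch raises it by at most $\frac14$. Theorem 1 therefore gives $\sum_t\|g^t\|^2\le d\Gamma n$. Define
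$$F=\{i:|(P^Rg^t)_i|>d^{-2}\text{ for some }t\}.$$
Then $|F|\le d^4(9/d)^R\,d\Gamma n\le e^{-d^6}n$.

**Step 2: The initial state.** A *knot* is a connected set of $k\le d^{-202}n$ agents that contains at least $k/60$ seeds. By Lemma 6, the expected number of knots of size $k$ containing a given agent is at most
$$(2ed)^k\exp(-kd^{1/6}/60)\le\exp(-kd^{1/7}).\tag{4}$$

Call $v$ a *candidate* if its ball of radius $20$ is a tree, $\mathcal E_v$ holds, and:

- (C1) $z_u^2-z_j^2\ge b/4$ for every $u\in N_v$ and $j\in N_u\setminus\{v\}$;
- (C2) no knot of size at most $d^6$ contains both $v$ and a seed other than $v$.

We have $\mathbb P(\mathcal E_v)=\tau^{d+1}(1-b)^{d(d-1)^2}\ge10e^{-d^3}$. Given $\mathcal E_v$, the mean of $z_u^2$ is at least $(d-1)^2w^2b/2$, and the mean of $z_j^2$ is $O(1/d)$. By Hoeffding's inequality, each deviates from its mean by more than $b/10$ with probability $\exp(-\Omega(d^{0.1}))$.

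A knot of size $k$ that violates (C2) contains at least $k/120$ seeds other than $v$. By Lemma 6, the conditional probability of such a knot is at most $\sum_{k\ge1}(2ed)^k\exp(-kd^{1/6}/120)$. So (C1) and (C2) hold together with conditional probability at least $\frac12$.

With $c$ as in Lemma 5, the following therefore hold whp:

- (K1) there are at least $2e^{-d^3}n$ candidates;
- (K2) the sum of $d^{24c|K|}$ over all knots $K$ of size at most $d^6$ is at most $d^{-3}n$;
- (K3) at most $e^{-d^6}n$ agents lie in knots of size greater than $d^6$.

The first two follow from (G3), (4) and local concentration. For (K3), use local concentration for sizes up to a constant $k_1$. Use (4) and Markov's inequality for larger sizes, and then let $k_1\to\infty$. The rest of the proof is deterministic.

**Step 3: A budget for switches.** Let $C$ be a hull of the union of $F$ and the seeds. Then $|C\cup L_1|\le d^{-202}n$. Call a component of $C$ *ordinary* if it has at most $d^6$ agents and avoids $F$. Ordinary components are knots, by Lemma 2(1).

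Every other component $K$ is a knot larger than $d^6$ or satisfies $|K|\le d^6|K\cap F|$. Indeed, a component that is not a knot has $|K|\le60|K\cap F|$. So the non-ordinary components contain at most $(d^6+1)e^{-d^6}n$ agents in total.

Suppose that throughout an interval $J$, all agents of $L_2$ speak and have $|y|\le\tau/4$. For a component $K$, let $X$ consist of $K$ and its neighbors in $L_1$. Then $X$ is sheltered, and every agent of $X\setminus K$ hears its children, which lie outside $X$.

If $K$ is ordinary, Lemma 5 applies with $2m/\kappa\le d^{12}$ and gives at most $d^{24c|K|}$ switches. For the other components we use Lemma 4. By (K2), the number of switches in $C\cup L_1$ during $J$ is at most
$$d^{-3}n+\Gamma(d+1)(d^6+1)e^{-d^6}n\le d^{-2}n.\tag{5}$$

**Step 4: The first seven rounds.** No agent outside $C$ is a seed. Whatever happens in $C$, these agents behave as follows.

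| $t$ | Silence state | $y^t$ on $L_{\ge2}$ | $y^t$ on $L_1$ |
|---|---|---|---|
| 1 | $L_{\ge1}$ silent | $z^1$ | $z^1$ |
| 2 | $L_{\ge2}$ speaks | $z^1$ | $z^1+O(1/d)$ |
| 3 | $L_{\ge1}$ silent | $z^2+O(d^{-1.4})$ | $z^2+O(1/d)$ |
| 4 | $L_{\ge2}$ speaks | $z^2+O(d^{-1.4})$ | $z^2+O(1/d)$ |
| 5 | no claim | $O(d^{-1.4})$ | $O(1/d)$ |

Row 1 holds because (S2) fails for $k=0$. Rows 2 and 4 hold because, in the preceding round, agents of $L_{\ge2}$ hear nobody and agents of $L_1$ hear at most their parent.

For row 3, an agent outside $C$ hears at least $d-1$ neighbors in $L_{\ge2}$ at time $2$. Since $\tau+O(1/d)\le d^{-3/4}$ and (S2) fails for $k=1$, fewer than $\mathcal Md/2+1<\mathcal M(d-1)$ of the opinions it hears are within $\tau$ of its own. So it is silent at time $3$.

For the values in rows 3 and 5, view the update as an average of $d+1$ terms, in which a silent neighbor is replaced by the agent itself. Apart from the errors in the preceding row, this differs from applying $P$ to $z^1$ or $z^2$ only in the parent's term of an agent in $L_1\cup L_2$. That term contributes an error $O(wd^{-0.4})$ on $L_2$ and $O(w)$ on $L_1$. Row 5 also uses $|z^3|\le d^{-1.4}$ outside $C$. More precisely, if the parent $v$ of $u\in L_1$ speaks at time $4$, then
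$$y_u^5=w(y_v^4-z_v^2)+O(d^{-1.4}).\tag{6}$$

Parents have weight at most $w$, so the bounds in row 5 persist at times $6$ and $7$. Hence $L_{\ge3}$ speaks at time $6$. Each agent of $L_{\ge2}$ then hears at least $d-1\ge\mathcal Md$ close opinions, so it speaks at time $7$.

**Step 5: The crowd stays in place.** We prove by induction that for all $t\ge7$:

$(\mathrm I_t)$ All of $L_{\ge2}$ speaks, and $|y^t|$ is at most $\rho$ on $L_{\ge3}$, at most $2\rho$ on $L_2$, and at most $d^{-0.9}$ on $L_1$.

Step 4 gives $(\mathrm I_7)$. Assume $(\mathrm I_7),\dots,(\mathrm I_t)$. Since $8\rho\le\tau$, all of $L_{\ge2}$ speaks at time $t+1$. The update gives $|y^{t+1}|\le w+2\rho\le d^{-0.9}$ on $L_1$, and $|y^{t+1}|\le\rho+2wd^{-0.9}\le2\rho$ on $L_2$. It remains to treat $i\in L_{\ge3}$.

We first bound $\mu_s$ for $7\le s\le t$. The sum of $y$ over the speakers is $O(d^{-1.4})n$ at time $7$. Averaging preserves it, and each switch changes it by at most $\frac12$. By (5), there are at most $d^{-2}n$ switches during $[7,t]$. Since $L_{\ge2}\subseteq W_s$, we obtain
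$$\mu_s=O(d^{-1.4}).\tag{7}$$
The implied constant does not depend on $t$.

Let $(\xi_r)$ be the random walk with matrix $P$ started at $i$, and let
$$h(j)=(d-1)^{-\min\{\operatorname{dist}(j,C),\,11\}}.$$
By Lemma 2(2), $Ph=h$ on $L_1,\dots,L_{10}$, and $Ph\le(d-1)^{-10}$ on $L_{\ge11}$. Stop the walk at time $R$ or on reaching a chosen one of $L_1$ and $L_2$. The mean of $h$ at that moment is at most $(d-1)^{-3}+R(d-1)^{-10}\le2(d-1)^{-3}$. So within $R$ steps, the walk visits $L_2$ with probability $O(1/d)$ and $L_1$ with probability $O(d^{-2})$.

Let $s=\max\{7,t+1-R\}$. Let $\sigma$ be the smaller of $t+1-s$ and the hitting time of $L_2$. Agents of $L_{\ge3}$ hear all their neighbors during $[7,t]$, so
$$y_i^{t+1}=\mathbb E\,y^{t+1-\sigma}(\xi_\sigma).$$
If $s=7$, this gives $|y_i^{t+1}|=O(d^{-1.4}+\rho/d)\le\rho$.

Otherwise $t+1-s=R$. The vector $\tilde y=\mu_s\mathbf 1+g^s$ equals $y^s$ on $L_{\ge2}$ and is bounded by $\frac12$. Compare $y^{t+1-\sigma}(\xi_\sigma)$ with $\tilde y(\xi_R)$. They are equal if the walk avoids $L_2$. They differ by at most $4\rho$ if it avoids $L_1$, and by at most $1$ in any case. Thus
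$$y_i^{t+1}=\mu_s+(P^Rg^s)_i+O(\rho/d+d^{-2}).$$
Since $i\notin F$, (7) gives $|y_i^{t+1}|=O(d^{-1.4})\le\rho$. This proves $(\mathrm I_{t+1})$.

**Step 6: Hermits.** Every candidate $v$ is a seed, because $z_v^1\ge\frac12-\tau$. By (K1) and Step 3, at least $e^{-d^3}n$ candidates lie in ordinary components. Fix one of them. By (C2) and Lemma 2(3), its component is $\{v\}$, so $N_v\subseteq L_1$.

We show by induction that at every time $t\ge1$, agent $v$ speaks with value $z_v^1$ and all its neighbors are silent. This holds at $t=1$ by $\mathcal E_v$ and row 1. If it holds up to time $t$, then $v$ hears nobody, so it keeps its value and speaks again.

Let $u\in N_v$. Since $|y_u^t|=O(d^{-0.4})$, it hears $v$ at distance greater than $\tau$. It is therefore silent at $t+1$ unless it hears a child within distance $\tau$.

- For $t=1$ and $t=3$, its children are silent.
- For $t=2$, row 3 shows directly that $u$ is silent at time $3$.
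- For $t=4$, row 4 and (C1) put every child at distance at least $b/4-O(1/d)>\tau$.
- For $t\ge5$, we have $y_u^t\ge w(\frac12-\tau)-2\rho$. At $t=5$ this follows from (6), since $z_v^2=O(d^{-0.4})$. It persists because each update gives weight $w$ to $v$ and the remaining weight to values of at least $-2\rho$. Every child is therefore at distance at least
$$w(\tfrac12-\tau)-4\rho=\frac1{2d}-O(d^{-1.3})>\tau.$$

So $v$ is a hermit. Together with $(\mathrm I_t)$, this proves the theorem. ∎

### A.6 Proof of Theorem 4

Let $\eta=d^{-1/4}$. Call an agent *typical* if, for every interval in $[0,1]$, the fraction of its neighbors whose initial opinion lies in that interval is within $\eta$ of its length.

The Dvoretzky–Kiefer–Wolfowitz inequality [5] bounds by $2e^{-2da^2}$ the probability that the empirical distribution function of $d$ samples deviates by more than $a$. Hence whp at most $3e^{-\sqrt d/2}n$ agents are atypical. The neighbors of a typical agent have mean initial opinion within $\eta$ of $\frac12$.

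**Part 2.** Let $C$ be a hull of the atypical agents. Suppose no agent outside $C$ has spoken during $[1,t]$. Each such agent has at most one neighbor in $C$. So it sees at most $(2\tau+\eta)d+1<\mathcal Md$ public opinions within $\tau$ of its own, and it is silent at $t+1$. By induction, these agents never speak after time $0$.

Each agent of $L_{\ge2}$ therefore converges to the mean initial opinion of its neighbors. Also $|C\cup L_1|\le e^{-\sqrt d/3}n$. Almost surely, any two agents with different neighborhoods have different such means. Since $L_{\ge2}$ contains two such agents, there is dissensus.

**Part 1: the first two rounds.** Let $i$ and all its neighbors be typical. At time $1$, their opinions are within $2\eta$ of $\frac12$.

The length of $[x-\tau,x+\tau]\cap[0,1]$ is $\min\{2\tau,1,\tau+\min(x,1-x)\}$, and $\min\{2\tau,1\}\ge\mathcal M+\eta$. So, with $O(\eta d)$ exceptions, a neighbor $j$ of $i$ is silent at time $1$ exactly when $B_j^0$ lies in
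$$Y=\{x\in[0,1]:\min(x,1-x)<\mathcal M-\tau\}.$$
The function $(x-\frac12)\mathbf 1_Y(x)$ has bounded variation and integral zero. Since $i$ is typical, the mean of $p^1$ over $N_i$ is $\frac12+O(\eta)$. Hence $B_i^2=\frac12+O(\eta)$.

Every neighbor with $|B_j^0-\frac12|\le\tau-2\eta$ has $|p_j^1-B_i^1|\le\tau$, whether or not it spoke at time $1$. These neighbors form a fraction at least $\min\{2\tau-4\eta,1\}-\eta\ge\mathcal M$ of $N_i$. So $i$ speaks at time $2$.

**Part 1: contraction.** Put $c_2=\frac12$. For $t\ge2$, define
$$x^t=B^t-c_t\mathbf 1,\qquad q^t=p^t-c_t\mathbf 1,\qquad c_{t+1}=c_t+\frac{wd}n\sum_jq_j^t.$$
Let $E_t=\|x^t\|^2$, let $Z_t$ be the number of silent agents, and put $\Phi_t=E_t+d^{-1/4}Z_t$. We have shown that $\Phi_2=O(d^{-1/2})n$.

Since $c_t\in[0,1]$, we have $\|q^t\|^2\le E_t+Z_t$. The update reads $x^{t+1}=wx^t+wA_0q^t$, so
$$E_{t+1}\le9(E_t+Z_t)/d.$$

Let $Q=\{j:|q_j^t|>\tau/2\}$. Then $|Q|=O(E_t+Z_t)$, which is at most $(1-\mathcal M)n/2$ as long as $\Phi_t\le\Phi_2$. An agent $i$ that is silent at $t+1$ either has $|x_i^t|>\tau/2$ or has more than $(1-\mathcal M)d$ neighbors in $Q$. In the second case, $(A_0\mathbf 1_Q)_i\ge(1-\mathcal M)d/2$. By (G1), this holds for $O(|Q|/d)$ agents. Therefore
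$$Z_{t+1}=O(E_t+Z_t/d).$$

The two bounds give $\Phi_{t+1}=O(d^{-1/4})\Phi_t\le\Phi_t/2$. Hence $E_t\to0$, and $Z_t=0$ after $O(\log n)$ rounds. The increments $|c_{t+1}-c_t|\le\sqrt{(E_t+Z_t)/n}$ are summable, so all opinions converge to $\lim_t c_t$. ∎
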